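# The Price of Unknown Local Diameters in Stochastic Shortest Path with a Generative Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic shortest path (SSP) problem whose costs may vanish, Tarbouriech et al. (2021a) ask the learner to compete with the policies that reach the goal from every state $s$ within $\theta D_s$ expected steps. Here the *local diameter* $D_s$ is the least expected time from $s$ to the goal. Existing bounds replace every $D_s$ by $D=\max_s D_s$. We determine how the sample complexity depends on the whole vector $(D_s)$, and what it costs not to know this vector. Let $h_s=\theta B D_s\min\{D_s,B\}/\varepsilon^2$, where $B$ is the range of the benchmark and $\varepsilon$ is the accuracy. With $A$ actions, the minimax sample complexity is $\widetilde\Theta(A\sum_s h_s)$ if the local diameters are known, and $\widetilde\Theta\big(A\sum_s(h_s+\sqrt{h_sD})\big)$ if they are not. The extra term is necessary even when only one local diameter, at an unknown location, is in doubt. On a family with $S$ states these rates are $S$ and $S^{3/2}$, whereas the best previous bound is of order $S^2$.

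## 1. Introduction

With a generative model, a learner chooses where to spend its samples. In discounted MDPs the choice matters little in the worst case, since one horizon governs all states and uniform sampling is minimax optimal (Azar et al., 2013; Agarwal et al., 2020; Zurek and Chen, 2026). An SSP problem has no such horizon. To handle zero costs, Tarbouriech et al. (2021a) restricted the comparison to policies that are, from each state, at most $\theta$ times slower than the fastest policy. They obtained a bound with leading term $\theta DB^3\Gamma SA/\varepsilon^3$, where $\Gamma$ is the branching factor. Chen et al. (2023) showed that some restriction is necessary. They also proved that $TB^2SA/\varepsilon^2$ is the minimax rate against policies obeying a single time budget $T$, which covers the earlier criterion by taking $T=\theta D$. The earlier criterion, however, gives each state its own budget $\theta D_s$, and these budgets depend on the unknown dynamics. Tarbouriech et al. (2021a) note this difficulty and bypass it by estimating $D$.

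We ask how many samples the state-wise budgets can save, and whether the saving survives when they must be learned. We answer both questions up to logarithmic factors, for essentially every vector of local diameters. A learner who knows the vector can treat each state as if its horizon were $\theta D_s$, although trajectories move between states with very different horizons. A learner who does not know it must pay an additional term of order $1/\varepsilon$, which can exceed the first by a factor $\sqrt S$. The main difficulty is that small local diameters are expensive to verify, because a rare transition to a distant state can inflate them. Our algorithm therefore certifies loose upper bounds, with the looseness chosen to balance the cost of certification against the cost of planning. It needs no prior knowledge, returns a stationary deterministic policy, and has no dependence on $\Gamma$. It improves on the rate $\theta DB^2SA/\varepsilon^2$ by a factor of up to $S$.

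## 2. Preliminaries

**Stochastic shortest path.** An instance $M=\langle\mathcal S,\mathcal A,g,p,c\rangle$ has $S$ states, $A$ actions, an absorbing zero-cost goal $g\notin\mathcal S$, and costs $c(s,a)\in[0,1]$. Vectors on $\mathcal S$ are extended by $v(g)=0$ and compared component-wise. We write $p_{s,a}v$ and $\mathbb V_{s,a}(v)$ for the mean and variance of $v(s')$ when $s'\sim p(\cdot|s,a)$.

Let $\Pi$ be the set of stationary deterministic policies. For a policy $\pi$ started at $s_0=s$, let $T^\pi(s)$ be the expected number of steps to $g$ and $V^\pi(s)$ the expected total cost. A policy is *proper* if $T^\pi$ is finite, and we assume that one exists. Set
$$D_s:=\min_{\pi\in\Pi}T^\pi(s)\ge1,\qquad D:=\max_sD_s .$$
With unit costs, an optimal policy exists in $\Pi$ (Bertsekas and Tsitsiklis, 1991). Hence a single $\pi^{\rm f}\in\Pi$ has $T^{\pi^{\rm f}}(s)=D_s$ for all $s$.

**Problem formulation.** The learner knows $c$ and may adaptively request independent samples from any $p(\cdot|s,a)$. It receives $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $\theta\in[1,\infty)$. Following Tarbouriech et al. (2021a), let
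$$\Pi_\theta:=\{\pi\in\Pi:\ T^\pi(s)\le\theta D_s\text{ for all }s\},\qquad V^\star_\theta(s):=\min_{\pi\in\Pi_\theta}V^\pi(s).$$
Put $B_\theta:=\max\{1,\|V_\theta^\star\|_\infty\}$. Since $\pi^{\rm f}\in\Pi_\theta$, we have $B_\theta\le D$.

**Definition 1.** A policy is *good* if it is proper and $V^\pi\le V^\star_\theta+\varepsilon$. An algorithm is *$(\varepsilon,\delta,\theta)$-optimal on $M$ with sample complexity $n$* if, with probability at least $1-\delta$, it returns a good policy after at most $n$ samples. It is *safe on $M$* if the probability that it stops and returns a policy that is not good is at most $\delta$.

This one-sided guarantee is the one proved by Tarbouriech et al. (2021a) and used by Chen et al. (2023). As in those works, the returned policy need not belong to the comparison class.

**Definition 2.** Fix $B\ge1$ and a *profile* $\mathbf d\in[1,\infty)^{\mathcal S}$ with largest entry $\bar d$.

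- $\mathcal M(\mathbf d,B)$ is the class of instances with $B_\theta\le B$ and $D_s\le d_s$ for all $s$.
- $\mathcal M^+(\mathbf d,B)$ is the class of instances with $B_\theta\le B$, $D\le\bar d$, and $D_s\le d_s$ for all but at most one $s$.

For comparison we also consider the *uniform benchmark*, in which the minimum defining $V_\theta^\star$ in Def. 1 runs over all $\pi\in\Pi$ with $\|T^\pi\|_\infty\le\theta\bar d$.

**Three rates.** Define
$$h_B(x):=\frac{\theta B\,x\min\{x,B\}}{\varepsilon^2},$$
so that $h_B(x)\ge x$ for $x,B\ge 1$. Our rates are
$$N_{\rm known}:=A\sum_s h_B(d_s),\qquad N_{\rm unknown}:=A\sum_s\Big(h_B(d_s)+\sqrt{\bar d\,h_B(d_s)}\Big),\qquad N_{\rm unif}:=A\sum_s\frac{\bar d}{d_s}\,h_B(d_s).$$
The notation $\widetilde O$ hides polylogarithmic factors in $S,A,\theta,1/\varepsilon,1/\delta$, the diameter and the range. We write $\ell(x):=1+\log_2x$.

## 3. A First Approach: A State-Dependent Cost Perturbation

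Tarbouriech et al. (2021a) perturb all costs by about $\varepsilon/(\theta D)$. The next lemma shows that a much larger perturbation is harmless near the goal. It is proved in App. C.

**Lemma 1.** Let $\pi\in\Pi$ be proper, let $Y\subseteq\mathcal S$, and let $\rho:=\inf\{t\ge0:s_t\notin Y\}$. Suppose that $f:Y\to[0,\infty)$ and $\phi:Y\to[1,\Phi]$ satisfy $\mathbb E_s\sum_{t<\rho}f(s_t)\le C\phi(s)$ for every $s\in Y$. Then, for every $s\in Y$,
$$\mathbb E_s\sum_{t<\rho}\frac{f(s_t)}{\phi(s_t)}\le2C\,\ell(\Phi).$$

Taking $f=1$ and $\phi(s)=D_s$, every $\pi\in\Pi_\theta$ accumulates at most $2\ell(D)$ of the quantity $1/(\theta D_{s_t})$ in expectation. We can thus tolerate an error of about $\varepsilon/(\theta D_s)$ at each visit to $s$. This uses the fact that $\Pi_\theta$ constrains the time from *every* state.

It is then tempting to estimate each $D_s$ within a constant factor and allocate samples accordingly. An informal calculation shows why this is wasteful. After $n$ samples at $s$, a transition of probability $1/n$ to a state with local diameter $D$ may still be unseen. So we can only certify a bound of order $D_s(1+D/n)$, and a constant factor requires $n\approx D$. If we instead plan with the loose bound, the requirement $h=h_B(D_s)$ becomes
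$$n\approx h\,(1+D/n),\qquad\text{that is,}\qquad n\approx h+\sqrt{hD}. \tag{1}$$
The next section shows that this balance can be attained at all states simultaneously and cannot be improved.

## 4. Main Result

Our algorithms maintain pessimistic value estimates, truncated at a cap $J\ge1$.

**Definition 3.** For a cost function $c'\in[0,1]^{\mathcal S\times\mathcal A}$, a *$(c',J)$-certificate* is a pair $(u,\pi)\in[0,J]^{\mathcal S}\times\Pi$ such that
$$u(s)>c'(s,\pi(s))+p_{s,\pi(s)}u\qquad\text{whenever }u(s)<J.$$
It is *complete* if $\|u\|_\infty<J$. The *trivial* certificate has $u\equiv J$ and an arbitrary policy.

The policy of a complete certificate is proper, and its value for $c'$ is at most $u$ (Lem. 6). Certificates are improved by a routine $\texttt{REFINE}(c',J,(u,\pi),X,\lambda,\nu)$, defined in App. A. It takes a set $X\subseteq\mathcal S$ of active states, variance weights $\lambda_s\in(0,\frac1{2J}]$ and perturbations $\nu_s>0$. It draws $\widetilde O\big(1+1/(\lambda_s\nu_s)\big)$ fresh samples from each $(s,a)\in X\times\mathcal A$ and runs a pessimistic value iteration.

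**Lemma 2.** There is an event $\mathcal E$ of probability at least $1-\delta$ on which every call of $\texttt{REFINE}$ on a $(c',J)$-certificate $(u,\pi)$ returns a $(c',J)$-certificate $(v,\pi')$ with the following properties. Outside $X$ we have $v=u$. For $s\in X$ we have $\min\{u(s),2\nu_s\}\le v(s)\le u(s)$ and
$$v(s)\le c'(s,a)+p_{s,a}v+2\lambda_s\mathbb V_{s,a}(v)+4\nu_s\qquad\text{for all }a\in\mathcal A. \tag{2}$$

### 4.1 Known Local Diameters

Alg. 1 competes with all policies satisfying $T^\pi\le\theta U$, for a given vector $U$. It first computes a rough value bound $b$. It then scales the perturbation by $1/U_s$ and the variance weight by $1/b(s)$. Lem. 1 controls the accumulation of both.

> **Algorithm 1:** $\texttt{PLAN}(U,\Delta)$
>
> **Input:** $U\in[1,\infty)^{\mathcal S}$ and a cap $\Delta\ge1$.
>
> 1. Compute $(b,\pi_0):=\texttt{REFINE}\big(c,\Delta,\text{trivial},\mathcal S,\frac1{8\Delta},\frac12\big)$.
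> 2. Set $\lambda_s:=\dfrac{\varepsilon}{24\,\Delta\, b(s)\,\ell(\Delta)}$ and $\nu_s:=\dfrac{\varepsilon}{24\,\theta\, U_s\,\ell(\|U\|_\infty)}$.
>
> **Output:** $(v,\widehat\pi):=\texttt{REFINE}(c,\Delta,(b,\pi_0),\mathcal S,\lambda,\nu)$.

**Theorem 1.** On every $M\in\mathcal M(\mathbf d,B)$, $\texttt{PLAN}(\mathbf d,3B)$ is $(\varepsilon,\delta,\theta)$-optimal with sample complexity $\widetilde O(N_{\rm known})$. For the uniform benchmark, $\texttt{PLAN}(\bar d\,\mathbf 1,3B)$ is optimal with sample complexity $\widetilde O(N_{\rm unif})$.

### 4.2 Unknown Local Diameters

The vector $U$ is now computed by Alg. 2, which works with unit costs. Its function $w$ is the loose bound suggested by Eq. 1, with $J$ standing for $D$ and $\Delta$ for $B_\theta$. Alg. 3 finds both caps by doubling.

> **Algorithm 2:** $\texttt{TIMES}(J,\Delta)$
>
> 1. Let $w(x):=x\big(1+\sqrt{J/h_\Delta(x)}\big)$. Set $X:=\mathcal S$ and let $(U,\pi)$ be the trivial certificate.
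> 2. For $k=1,2,\dots$, while $X\neq\emptyset$:
>    - Set $x_k:=2^{k-1}$.
>    - Update $(U,\pi)\leftarrow\texttt{REFINE}\big(\mathbf 1,J,(U,\pi),X,\frac1{8Jk},\frac{w(x_k)}{x_k}\big)$.
>    - Remove from $X$ every state with $U_s\le10k\,w(x_k)$.
>
> **Output:** $U$.

> **Algorithm 3:** Algorithm without prior knowledge
>
> For $\Delta=1,2,4,\dots$:
>
> 1. Compute $U:=\texttt{TIMES}(J,\Delta)$ for $J=1,2,4,\dots$ until $\|U\|_\infty<J$.
> 2. Compute $(v,\widehat\pi):=\texttt{PLAN}(U,\Delta)$.
> 3. If $\|v\|_\infty<\Delta$, stop and **output** $\widehat\pi$.

**Theorem 2.** On every instance, with probability at least $1-\delta$, Alg. 3 returns a good policy $\widehat\pi\in\Pi$ and samples each pair $(s,a)$ at most
$$\widetilde O\Big(h_{B_\theta}(D_s)+\sqrt{D\,h_{B_\theta}(D_s)}\Big)$$
times. In particular, it is safe on every instance, and its sample complexity on $\mathcal M(\mathbf d,B)$ is $\widetilde O(N_{\rm unknown})$ for all $(\mathbf d,B)$ simultaneously.

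**Proof sketch.** A large estimate at $s$ may be caused by too few samples elsewhere, so the states cannot be treated separately. Alg. 2 settles them one scale at a time, in the manner of Dijkstra's algorithm. Suppose that $s$ is active in phase $k$ and $D_s\le x_k$. The fastest policy then leaves the active set within $x_k$ expected steps, paying about $w(x_k)/x_k$ per step. It arrives at the goal or at a state that already has a small certified bound. Hence $s$ is settled in this phase, after $\widetilde O(\sqrt{Jh_\Delta(D_s)})$ samples per action and with $U_s=\widetilde O(w(D_s))$. Planning with this bound costs the amount in Eq. 1. The details are in App. C.1 and E.

### 4.3 Matching Lower Bounds

**Theorem 3.** Let $A\ge2$, $\theta\ge1$, $\varepsilon\le\frac1{12}$, $\delta\le\frac14$ and $B\ge1$. Let $\mathbf d$ be any profile whose entries are all at least $2$ and which has at least two entries that are at least $B$. Consider an algorithm that is $(\varepsilon,\delta,\theta)$-optimal with sample complexity $n$ on every instance of $\mathcal M(\mathbf d,B)$. It may know $(\mathbf d,B)$ and may return a randomized, history-dependent policy. Then:

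- **(a)** $n\ge10^{-6}N_{\rm known}$.
- **(b)** If it is also safe on $\mathcal M^+(\mathbf d,B)$, then $n\ge10^{-6}N_{\rm unknown}$.
- **(c)** If its guarantee holds for the uniform benchmark, then $n\ge10^{-6}N_{\rm unif}$.

Part (b) applies in particular to every algorithm that is correct on all instances.

**Proof sketch.** We describe (b). Each state has *paid* actions, which look fast, and *free* actions, which are slow. All paid actions but one leak, with small probability, into a distant zero-cost state. A leak does not change the value of an action. But if the last paid action leaked as well, then $D_s$ would increase and a slightly better free action could enter $\Pi_\theta$. The learner must therefore find the paid action that does not leak, or evaluate the free actions. We choose the leak so that both tasks cost $A\sqrt{\bar d\,h_B(d_s)}$ samples. The details are in App. F.

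## 5. Discussion

**Size of the gaps.** Fix $A$, $\theta$, $\varepsilon$ and $B=1$, and take $\mathbf d=(2,\dots,2,S)$. Thms. 1–3 give the following minimax rates.

| Setting | Sample complexity |
|---|---|
| State-wise budgets, known local diameters | $\widetilde\Theta(S)$ |
| State-wise budgets, unknown local diameters | $\widetilde\Theta(S^{3/2})$ |
| Single budget $\theta\bar d$ | $\widetilde\Theta(S^2)$ |

Thus the criterion of Tarbouriech et al. (2021a) can be polynomially easier than the single-budget criterion of Chen et al. (2023). The example also has the largest possible price of ignorance. For $B\le\bar d$ we have $\bar d=\varepsilon^2h_B(\bar d)/(\theta B^2)$, so the Cauchy–Schwarz inequality gives
$$\frac{N_{\rm unknown}}{N_{\rm known}}\le1+\frac\varepsilon B\sqrt{\frac S\theta}.$$
In particular, knowing the profile saves at most logarithmic factors once $\varepsilon\le B\sqrt{\theta/S}$.

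**Source of the price.** In average-reward MDPs, not knowing a scalar parameter, the bias span, is known to have a cost (Tuynman et al., 2024; Zamir et al., 2026). Here the instances that force the square-root term all have the same $D$ and the same $B_\theta$. Nor is the price an artifact of deciding when to stop. By Thm. 3(b), a fixed-budget algorithm that succeeds on all of $\mathcal M^+(\mathbf d,B)$ needs $\Omega(N_{\rm unknown})$ samples. By Thm. 1, $\widetilde O(N_{\rm known})$ would suffice if it were told which state is the exception.

**Comparison with existing bounds.** The total in Thm. 2 is always $\widetilde O(\theta DB_\theta^2SA/\varepsilon^2)$. It brings no polynomial gain when a constant fraction of the states have $D_s\asymp D$. With unit costs, $V^\star_\theta$ is the unrestricted optimum, and Thm. 2 with $\theta=1$ gives $\widetilde O(AD\sum_sD_s^2/\varepsilon^2)$ in place of $\widetilde O(SAD^3/\varepsilon^2)$. The earlier bounds are stated with the range of a less restricted optimum. That range equals $B_\theta$ on our hard instances, but it can be smaller in general, and the bounds are then incomparable. We have not optimized logarithmic factors, and Thm. 3 does not capture the dependence on $\delta$.

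**Related techniques.** $\texttt{REFINE}$ combines known ideas: monotone value–policy pairs (Sidford et al., 2018), monotone variance-dependent bonuses (Zhang et al., 2021; Tarbouriech et al., 2021b), and the absorbing-state argument of Agarwal et al. (2020). The last was applied to pessimistic value iteration by Li et al. (2024) and sharpened through monotonicity by Zurek and Chen (2026). Lem. 7 is a total-variance bound in the tradition of Azar et al. (2013). The free actions of Thm. 3 follow the bandit-type constructions of Mannor and Tsitsiklis (2004) and Chen et al. (2023). Gan and Mandal (2026) study planning under state-wise continuation constraints in a known model, and also iterate a monotone operator on a grid. The ingredients specific to our question are the localization through Lem. 1, the loose certification of Alg. 2, and the leak that changes the comparison class without changing any value.

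## References

- A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.
- M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- D. P. Bertsekas, J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 1991.
- L. Chen, A. Tirinzoni, M. Pirotta, A. Lazaric. Reaching goals is hard: Settling the sample complexity of the stochastic shortest path. *ALT*, 2023. arXiv:2210.04946.
- J. Gan, D. Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.
- G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.
- S. Mannor, J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.
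- A. Sidford, M. Wang, X. Wu, L. F. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.
- J. Tarbouriech, M. Pirotta, M. Valko, A. Lazaric. Sample complexity bounds for stochastic shortest path with a generative model. *ALT*, 2021a. arXiv:2604.16111.
- J. Tarbouriech, R. Zhou, S. S. Du, M. Pirotta, M. Valko, A. Lazaric. Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret. *NeurIPS*, 2021b.
- A. Tuynman, R. Degenne, E. Kaufmann. Finding good policies in average-reward Markov decision processes without prior knowledge. arXiv:2405.17108, 2024.
- G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
- Z. Zhang, X. Ji, S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.
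- M. Zurek, Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## Appendix A. Pessimistic Value Iteration for SSP

We define the $i$-th call $\texttt{REFINE}(c',J,(u,\pi),X,\lambda,\nu)$ made by an algorithm. Let $\delta_i:=\delta/(i(i+1))$. For each $s\in X$ and $a\in\mathcal A$, draw
$$n_s:=\Big\lceil\frac{5L_s}{\lambda_s\nu_s}\Big\rceil\ \text{ fresh samples, where }\ L_s:=\log\frac{4SA(2+J/\nu_s)}{\delta_i}.$$
Let $\widehat p_{s,a}$ and $\widehat{\mathbb V}_{s,a}$ denote the mean and variance under their empirical distribution. For $v\in[0,J]^{\mathcal S}$, set
$$Q_{s,a}(v):=c'(s,a)+\widehat p_{s,a}v+\lambda_s\widehat{\mathbb V}_{s,a}(v),$$
$$(\mathcal Lv)(s):=\begin{cases}\min\Big\{u(s),\ \nu_s\big\lceil\min_aQ_{s,a}(v)/\nu_s\big\rceil+2\nu_s\Big\},&s\in X,\\ u(s),&s\notin X.\end{cases}$$
The routine iterates $\mathcal L$ from $u$ until it reaches a fixed point $v$. It returns $(v,\pi')$, where $\pi'(s)\in\arg\min_aQ_{s,a}(v)$ if $v(s)<u(s)$, and $\pi'(s)=\pi(s)$ otherwise.

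For $s\in X$, the value $(\mathcal Lv)(s)$ lies in the set $G_s$ consisting of $u(s)$ and the multiples of $\nu_s$ in $[0,u(s)]$. Note that $|G_s|\le2+J/\nu_s$.

**Lemma 3.** The iteration reaches a fixed point $v$ after at most $\sum_{s\in X}|G_s|$ steps. Moreover, for each $s\in X$ there are vectors $(v^{s,x})_{x\in G_s}$ in $[0,J]^{\mathcal S}$, which do not depend on the samples drawn at $s$, such that $v=v^{s,v(s)}$.

*Proof.* The derivative of $Q_{s,a}$ in $v(y)$ is $\widehat p(y|s,a)\big(1+2\lambda_s(v(y)-\widehat p_{s,a}v)\big)$. It is non-negative because $2\lambda_sJ\le1$, so $\mathcal L$ is monotone. Since $\mathcal Lu\le u$, the iterates decrease within the finite sets $G_s$, which gives the first claim.

If $v'\le\mathcal Lv'$, then $v'\le u$, and by induction $v'\le\mathcal L^ku$ for all $k$. Thus
$$v'\le\mathcal Lv'\quad\Longrightarrow\quad v'\le v. \tag{3}$$

Let $\mathcal L^{s,x}$ be $\mathcal L$ with its $s$-th coordinate replaced by the constant $x\in G_s$. This operator does not use the samples at $s$. By the same argument, its iterates from $u$ reach a fixed point $v^{s,x}$ that dominates all its other fixed points.

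Take $x=v(s)$. Then $v$ is a fixed point of $\mathcal L^{s,x}$, so $v\le v^{s,x}$. Consequently,
$$(\mathcal Lv^{s,x})(s)\ge(\mathcal Lv)(s)=x=v^{s,x}(s).$$
The vectors $\mathcal Lv^{s,x}$ and $v^{s,x}$ agree in every other coordinate. Eq. 3 therefore gives $v^{s,x}\le v$. ∎

## Appendix B. High-Probability Event

**Lemma 4.** Fix $v\in[0,J]^{\mathcal S}$, $\lambda\in(0,\frac1{2J}]$ and $\nu,L>0$. Given $n\ge5L/(\lambda\nu)$ independent samples from $p(\cdot|s,a)$, with probability at least $1-4e^{-L}$,
$$p_{s,a}v-\nu\ \le\ \widehat p_{s,a}v+\lambda\widehat{\mathbb V}_{s,a}(v)\ \le\ p_{s,a}v+2\lambda\mathbb V_{s,a}(v)+\nu. \tag{4}$$

*Proof.* Let $\sigma^2:=\mathbb V_{s,a}(v)$, $W:=v(s')-p_{s,a}v$ and $Z:=2\lambda(W^2-\sigma^2)$. Since $2\lambda J\le1$, both $W$ and $Z$ are centered, are bounded by $J$ in absolute value, and have variance at most $\sigma^2$. By Bernstein's inequality, with probability at least $1-4e^{-L}$ their sample means satisfy
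$$|\bar W|,\ |\bar Z|\ \le\ \sigma\sqrt{\frac{2L}n}+\frac{2JL}{3n}\ \le\ \frac{\lambda\sigma^2}4+\frac{2L}{\lambda n}+\frac{L}{3\lambda n}\ =:\ \beta .$$
We have the identity
$$\widehat p_{s,a}v+\lambda\widehat{\mathbb V}_{s,a}(v)-p_{s,a}v-\lambda\sigma^2=\bar W+\tfrac12\bar Z-\lambda\bar W^2 .$$
As $\lambda\bar W^2\le|\bar W|/2$, the right side is at most $2\beta\le\lambda\sigma^2/2+\nu$ in absolute value. ∎

**Lemma 5.** Let $\mathcal E$ be the event that, in every call of $\texttt{REFINE}$, Eq. 4 holds for the returned vector $v$ at all $(s,a)\in X\times\mathcal A$, with parameters $\lambda_s,\nu_s$. Then $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* Condition on the history before the $i$-th call, which fixes its inputs. Each $v^{s,x}$ is independent of the samples at $s$, so it violates Eq. 4 at $(s,a)$ with probability at most $4e^{-L_s}$. A union bound over $s\in X$, $a\in\mathcal A$ and $x\in G_s$ gives a failure probability of at most $\delta_i$. By Lem. 3, for each $s$ the returned $v$ is one of the vectors $v^{s,x}$. Finally, $\sum_i\delta_i=\delta$. ∎

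*Proof of Lem. 2.* The definition of $\mathcal L$ gives $v=u$ outside $X$ and $\min\{u(s),2\nu_s\}\le v(s)\le u(s)$ on $X$. For $s\in X$ and any $a$, we have $v(s)\le Q_{s,a}(v)+3\nu_s$. The upper bound in Eq. 4 then gives Eq. 2.

It remains to check that $(v,\pi')$ is a certificate. Write $a=\pi'(s)$. If $v(s)<u(s)$, the lower bound in Eq. 4 gives
$$v(s)\ge Q_{s,a}(v)+2\nu_s\ge c'(s,a)+p_{s,a}v+\nu_s .$$
If $v(s)=u(s)<J$, then $a=\pi(s)$ and $v(s)>c'(s,a)+p_{s,a}u\ge c'(s,a)+p_{s,a}v$. ∎

Throughout App. C–E we work on $\mathcal E$.

## Appendix C. Useful Results

*Proof of Lem. 1.* For $0\le j\le\lfloor\log_2\Phi\rfloor$, let $Y_j:=\{s\in Y:2^j\le\phi(s)<2^{j+1}\}$. The strong Markov property at the first visit to $Y_j$ before $\rho$ gives
$$\mathbb E_s\sum_{t<\rho}\mathbb 1\{s_t\in Y_j\}\frac{f(s_t)}{\phi(s_t)}\le2^{-j}\max_{y\in Y_j}\mathbb E_y\sum_{t<\rho}f(s_t)\le2C$$
for each non-empty $Y_j$. There are at most $\ell(\Phi)$ such sets. ∎

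**Lemma 6.** If $(u,\pi)$ is a complete $(c',J)$-certificate, then $\pi$ is proper and its value for the cost $c'$ is at most $u$.

*Proof.* Since $\mathcal S$ is finite, some $\eta>0$ satisfies $u(s)\ge\eta+c'(s,\pi(s))+p_{s,\pi(s)}u$ for all $s$. Iterating and using $u\ge0$, we get for every $m$
$$u(s)\ge\mathbb E_s\sum_{t<m}\mathbb 1\{s_t\ne g\}\big(\eta+c'(s_t,\pi(s_t))\big).$$
Letting $m\to\infty$ proves both claims. ∎

**Lemma 7.** Let $\pi,Y,\rho$ be as in Lem. 1. Suppose that $v\in[0,J]^{\mathcal S}$ and $r:Y\to[0,\infty)$ satisfy $v(s)\le r(s)+p_{s,\pi(s)}v$ on $Y$. Define $R(s):=\mathbb E_s\big[\sum_{t<\rho}r(s_t)+v(s_\rho)\big]$. Then, for $s\in Y$,
$$v(s)\le R(s)\qquad\text{and}\qquad\mathbb E_s\sum_{t<\rho}\mathbb V_{s_t,\pi(s_t)}(v)\le2JR(s).$$

*Proof.* Since $\mathbb E_s\rho<\infty$, every vector $f$ satisfies
$$\mathbb E_s\sum_{t<\rho}\big(p_{s_t,\pi(s_t)}f-f(s_t)\big)=\mathbb E_sf(s_\rho)-f(s).$$
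Taking $f=v$ gives the first claim. For $s\in Y$ and $a=\pi(s)$,
$$\mathbb V_{s,a}(v)=p_{s,a}v^2-v(s)^2+(v(s)-p_{s,a}v)(v(s)+p_{s,a}v)\le p_{s,a}v^2-v(s)^2+2Jr(s).$$
Sum this along the trajectory, apply the identity with $f=v^2$, and use $v^2\le Jv$. ∎

**Lemma 8.** Suppose that $\texttt{REFINE}$ is called on a certificate $(u,\pi)$ with state-independent $\lambda,\nu$ and $4\lambda J<1$. Let $\bar u$ be the maximum of $u$ over $(\mathcal S\setminus X)\cup\{g\}$. Then, for all $s\in X$,
$$v(s)\le\frac{(1+4\nu)D_s+\bar u}{1-4\lambda J}.$$

*Proof.* By Eq. 2, Lem. 7 applies to $\pi^{\rm f}$ and $Y=X$ with $r(s)=1+4\nu+2\lambda\mathbb V_{s,\pi^{\rm f}(s)}(v)$. We have $\mathbb E_s\rho\le D_s$ and $v(s_\rho)\le\bar u$. Hence $R(s)\le(1+4\nu)D_s+\bar u+4\lambda JR(s)$. Since $R(s)$ is finite, we can rearrange and use $v(s)\le R(s)$. ∎

### C.1 Procedure to Bound the Local Diameters

**Lemma 9.** Let $K:=2+\log_2D$. For any $J,\Delta\ge1$, $\texttt{TIMES}(J,\Delta)$ has at most $K$ phases, and:

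1. it samples each $(s,a)$ at most $\widetilde O\big(\sqrt{Jh_\Delta(D_s)}\big)$ times;
2. its output satisfies $U_s\le20K\,w(D_s)$ for all $s$;
3. if $\|U\|_\infty<J$, then $U_s\ge D_s$ for all $s$;
4. if $J>1600K^2D$, then $\|U\|_\infty<J$.

*Proof.* The function $w$ is non-decreasing, because $x/\sqrt{h_\Delta(x)}$ is proportional to $\sqrt{x/\min\{x,\Delta\}}$. Also $w(2x)\le2w(x)$, because $h_\Delta$ is non-decreasing.

Suppose that $s$ is active in phase $k$ and $D_s\le x_k$. A state keeps its value after it is removed, so every inactive state has value at most $10(k-1)w(x_k)$. In this phase $\nu=w(x_k)/x_k\ge1$, so $(1+4\nu)D_s\le5w(x_k)$. Moreover $4\lambda J=1/(2k)$. By Lem. 8, after the update,
$$U_s\le\frac{5w(x_k)+10(k-1)w(x_k)}{1-1/(2k)}=10k\,w(x_k).$$
Hence $s$ is removed no later than phase $k_s:=1+\lceil\log_2D_s\rceil\le K$. Since $x_{k_s}\le2D_s$, claim 2 follows.

In each phase $k\le k_s$,
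$$\frac1{\lambda\nu}\le8k\sqrt{Jh_\Delta(x_k)}\le16K\sqrt{Jh_\Delta(D_s)},$$
which proves claim 1. Claim 3 is Lem. 6 with unit costs.

For claim 4, $h_\Delta(D)\ge D$ and $J\ge D$ give $w(D)\le D+\sqrt{JD}\le2\sqrt{JD}$. By claim 2, $\|U\|_\infty\le40K\sqrt{JD}<J$. ∎

## Appendix D. Proof of Thm. 1

**Lemma 10.** For any $U\ge1$ and $\Delta\ge1$, $\texttt{PLAN}(U,\Delta)$ returns a $(c,\Delta)$-certificate $(v,\widehat\pi)$ such that
$$v\le V^\pi+\varepsilon\qquad\text{for every }\pi\in\Pi\text{ with }T^\pi\le\theta U.$$
It samples each $(s,a)$ at most $\widetilde O\big(U_s\,h_\Delta(D_s)/D_s\big)$ times.

*Proof.* Applied to the first call, Lem. 2 and Lem. 8 give $1\le b(s)\le\min\{\Delta,6D_s\}$. The first call uses $\widetilde O(\Delta)$ samples per pair, and the second uses $\widetilde O(\theta\Delta\,U_s\,b(s)/\varepsilon^2)$. This proves the sample bound. By Lem. 2, the output is a certificate and $v\le b$.

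Fix $\pi$ with $T^\pi\le\theta U$. Let $Y:=\{s:V^\pi(s)\le b(s)\}$, with exit time $\rho$. Outside $Y$ we have $v\le b\le V^\pi$, so it remains to treat $s\in Y$. Define
$$f(s):=\mathbb V_{s,\pi(s)}(v),\qquad E:=\max_{s\in Y}\mathbb E_s\sum_{t<\rho}\big(4\nu_{s_t}+2\lambda_{s_t}f(s_t)\big)<\infty .$$
By Eq. 2, Lem. 7 applies with $r(s)=c(s,\pi(s))+4\nu_s+2\lambda_sf(s)$. Since $v(s_\rho)\le V^\pi(s_\rho)$, we obtain for $s\in Y$
$$v(s)\le R(s)\le V^\pi(s)+E\le(1+E)\,b(s). \tag{5}$$

We bound the two parts of $E$ using Lem. 1. First, $\mathbb E_s\rho\le\theta U_s$ on $Y$. Lem. 1 with $\phi=U$ gives
$$\mathbb E_s\sum_{t<\rho}4\nu_{s_t}\le\frac{4\varepsilon}{24\,\theta\,\ell(\|U\|_\infty)}\cdot2\theta\,\ell(\|U\|_\infty)=\frac\varepsilon3 .$$
Second, Lem. 7 and Eq. 5 give $\mathbb E_s\sum_{t<\rho}f(s_t)\le2\Delta(1+E)\,b(s)$ on $Y$. Lem. 1 with $\phi=b$ gives
$$\mathbb E_s\sum_{t<\rho}2\lambda_{s_t}f(s_t)\le\frac{2\varepsilon}{24\,\Delta\,\ell(\Delta)}\cdot4\Delta(1+E)\,\ell(\Delta)=\frac{\varepsilon(1+E)}3 .$$
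Since $\varepsilon\le1$, we get $E\le2\varepsilon/3+E/3$, that is, $E\le\varepsilon$. Eq. 5 concludes the proof. ∎

Now let $M\in\mathcal M(\mathbf d,B)$ and $\Delta=3B$, and let $U$ be either $\mathbf d$ or $\bar d\,\mathbf 1$. Every $\pi\in\Pi_\theta$ satisfies $T^\pi\le\theta U$, so $v\le V^\star_\theta+\varepsilon\le2B<\Delta$. The certificate is therefore complete. By Lem. 6, $\widehat\pi$ is proper and $V^{\widehat\pi}\le v$.

Lem. 10 now gives optimality for the respective benchmark. Since $h_\Delta(x)/x$ is non-decreasing, the sample counts sum to $\widetilde O(N_{\rm known})$ and $\widetilde O(N_{\rm unif})$, respectively. ∎

## Appendix E. Proof of Thm. 2

**Correctness.** By Lem. 9, for each $\Delta$ the inner loop ends with $J\le3200K^2D$ and with $U_s\ge D_s$ for all $s$. Every $\pi\in\Pi_\theta$ then satisfies $T^\pi\le\theta U$, so Lem. 10 gives $v\le V_\theta^\star+\varepsilon\le2B_\theta$. The outer loop thus ends with $\Delta\le4B_\theta$. The final certificate is complete. By Lem. 6, $\widehat\pi$ is proper and $V^{\widehat\pi}\le v\le V^\star_\theta+\varepsilon$.

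**Sample count.** There are $O(K^3)$ calls of $\texttt{REFINE}$, so all the factors $L_s$ are logarithmic. Throughout the run, $h_\Delta\le16h_{B_\theta}$ and $J=\widetilde O(D)$. By claim 1 of Lem. 9, the calls of $\texttt{TIMES}$ draw $\widetilde O\big(\sqrt{Dh_{B_\theta}(D_s)}\big)$ samples at $(s,a)$. By Lem. 10 and claim 2 of Lem. 9, each call of $\texttt{PLAN}$ draws
$$\widetilde O\Big(\frac{w(D_s)}{D_s}\,h_\Delta(D_s)\Big)=\widetilde O\Big(h_\Delta(D_s)+\sqrt{Jh_\Delta(D_s)}\Big)$$
samples there. Summing over the calls proves the bound. The statement for $\mathcal M(\mathbf d,B)$ follows because the bound is non-decreasing in $D_s$, $D$ and $B_\theta$. ∎

By Lem. 3, on $\mathcal E$ the number of arithmetic operations is polynomial in $S,A,D,\theta,1/\varepsilon$ and $\log(1/\delta)$.

## Appendix F. Proof of Thm. 3

**Construction.** Choose distinct states $y,z$ with $d_z=\bar d$ and $d_y\ge B$. At $y$, every action costs $1$ and moves to $g$ with probability $1/B$, staying at $y$ otherwise. Both the value and the time at $y$ equal $B$.

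In parts (a) and (c), all other states are *test states*. In part (b), the test states are $\mathcal S\setminus\{y,z\}$. There, every action at $z$ costs $0$ and moves to $g$ with probability $1/\bar d$, staying at $z$ otherwise.

For a test state $s$, write $d=d_s$, $b=\min\{d,B\}$ and $h=h_B(d)$. Choose $m=m_s$, $q$ and $t$ as follows.

| Case | $m$ | $q$ | $t$ |
|---|---|---|---|
| (a), or (b) with $h\ge\bar d$ | $h$ | $0$ | $d$ |
| (b) with $h<\bar d$ | $\sqrt{h\bar d}$ | $d/m$ | $d+q\bar d$ |
| (c) | $h\bar d/d$ | $0$ | $\bar d$ |

In the second row, $144d\le h\le m\le\bar d$, so $q\le1/144$ and $t\le\bar d$. In every row we therefore have
$$d\le t\le\bar d,\qquad \frac qd\le\frac1m,\qquad\frac{ht}d\ge m. \tag{6}$$

Split $\mathcal A$ into a set $\mathcal A_1$ of paid actions and a set $\mathcal A_2$ of free actions, each of size at least $A/3$.

- A **paid** action costs $b/(2d)$ and leaves $s$ with probability $1/d$. On leaving, a *clean* action goes to $g$. A *leaky* action goes to $z$ with probability $q$ and to $g$ otherwise.
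- A **free** action costs $0$ and leaves $s$ with probability $1/H$, where $H:=\theta t-b/2\ge\theta t/2\ge1$. On leaving, an action of type $\pm$ goes to $y$ with probability $x_\pm:=(b/2\pm3\varepsilon)/B$ and to $g$ otherwise.

Since $3\varepsilon\le b/4$, we have $x_+\le3/4$ and $b/(4B)\le x_-\le1/2$. Repeating one action at $s$ gives the following values and times.

| Action | Value | Time |
|---|---|---|
| paid, clean | $b/2$ | $d$ |
| paid, leaky | $b/2$ | $d+q\bar d$ |
| free, type $\pm$ | $b/2\pm3\varepsilon$ | $\theta t\pm3\varepsilon$ |

In *configuration $0$* of $s$, all paid actions are leaky and all free actions have type $+$. *Configuration $j\in\mathcal A_1$* differs from it only in that $j$ is clean. *Configuration $a\in\mathcal A_2$* differs from it only in that $a$ has type $-$. The cost function is the same in all configurations.

**Benchmarks and classes.** No test state can reach another, so the benchmark is computed state by state.

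In configuration $j$, we have $D_s=d$ and the benchmark at $s$ is $b/2$. In configuration $a$, the benchmark is $b/2-3\varepsilon$. Indeed, in parts (a) and (b) we have $D_s=\min\{t,\theta t-3\varepsilon\}$, so the time of action $a$ is at most $\theta D_s$. In part (c) its time is at most $\theta\bar d$.

All these instances have $B_\theta=B$. If every test state has a configuration in $\mathcal A_1$, the instance lies in $\mathcal M(\mathbf d,B)$. If one test state is then switched to a configuration in $\mathcal A_2$, the instance stays in $\mathcal M(\mathbf d,B)$ when $q=0$. Otherwise it lies in $\mathcal M^+(\mathbf d,B)$, by Eq. 6. In each part, the algorithm is therefore safe on the switched instance for the relevant benchmark.

**Good policies.** Consider any policy started at $s$, and let $\omega_e$ be the probability that it leaves $s$ through action $e$. The leaving probabilities do not depend on the configuration, so neither does $\omega_e$. The expected number of plays of $e$ equals $\omega_e$ divided by the leaving probability of $e$. Hence the policy's value is the average of the values in the table, with weights $\omega_e$.

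Put $\omega:=\sum_{e\in\mathcal A_2}\omega_e$. In configuration $j$ the value is $b/2+3\varepsilon\omega$, so a good policy has $\omega\le1/3$. In configuration $a$ the value is at least $b/2-3\varepsilon\omega$, so a good policy has $\omega\ge2/3$.

**Reduction to one state.** Let $\gamma:=10^{-5}$. We claim that
$$n\ge\gamma A\sum_{\text{test }s}m_s. \tag{7}$$
Suppose not. Make the algorithm abort rather than draw more than $n$ samples, which preserves its guarantees. Draw the configurations of the test states independently and uniformly from $\mathcal A_1$. Some test state $s$ then receives at most $\gamma Am$ samples in expectation, where $m=m_s$. Fix the other configurations so that this remains true on average over the configuration $j$ of $s$.

Make the algorithm also abort rather than draw more than $8\gamma Am$ samples at $s$. Let $\mathbb P_0,\mathbb P_j,\mathbb P_a$ be its laws under the configurations of $s$. Let $F$ be the event that it returns a policy with $\omega\le1/3$. Markov's inequality and safety give
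$$\frac1{|\mathcal A_1|}\sum_{j\in\mathcal A_1}\mathbb P_j(F)\ge1-\delta-\frac18\ge\frac58,\qquad\mathbb P_a(F)\le\delta\le\frac14\quad\text{for all }a\in\mathcal A_2. \tag{8}$$
If $N_e$ denotes the number of samples of $(s,e)$, then $\sum_e\mathbb E_0N_e\le8\gamma Am$.

**Paid actions.** Couple $\mathbb P_0$ and $\mathbb P_j$ so that the two runs agree until a sample of $(s,j)$ leaks under $\mathbb P_0$. Each such sample leaks with probability $q/d\le1/m$. Hence $\mathbb P_j(F)\le\mathbb P_0(F)+\mathbb E_0N_j/m$. Averaging over $j$ and using Eq. 8 gives
$$\mathbb P_0(F)\ge\frac58-24\gamma>0.62 .$$

**Free actions.** Some $a\in\mathcal A_2$ has $\mathbb E_0N_a\le24\gamma m$. The KL divergence between one sample of $(s,a)$ in configurations $0$ and $a$ is
$$\frac{\mathrm{kl}(x_+,x_-)}H\le\frac2{\theta t}\cdot\frac{(x_+-x_-)^2}{x_-(1-x_-)}\le\frac{576\,\varepsilon^2}{\theta\,t\,b\,B}=\frac{576\,d}{ht}\le\frac{576}m,$$
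where the last step is Eq. 6. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le576\cdot24\gamma$. Pinsker's inequality and Eq. 8 give
$$\mathbb P_0(F)\le\frac14+\sqrt{6912\,\gamma}<0.52 .$$
This contradiction proves Eq. 7.

**Conclusion.** In parts (a) and (c), Eq. 7 omits only the state $y$. The term of $y$ in $N_{\rm known}$ or $N_{\rm unif}$ is at most that of $z$. Hence $n\ge\frac\gamma2N_{\rm known}$ and $n\ge\frac\gamma2N_{\rm unif}$, respectively.

In part (b), $m_s=\max\{h_B(d_s),\sqrt{\bar d\,h_B(d_s)}\}$ at the test states, and we define $m_y,m_z$ by the same formula. Both are at most $h_B(\bar d)$, because $h_B(\bar d)\ge\bar d$. Eq. 7 for part (a) gives $n\ge\gamma Ah_B(\bar d)$. Adding this twice to Eq. 7 for part (b) yields
$$3n\ge\gamma A\sum_{s\in\mathcal S}m_s\ge\frac\gamma2N_{\rm unknown}.$$
Since $\gamma/6\ge10^{-6}$, the proof is complete. ∎
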